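\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\TV}[1]{\nrm{#1}_{\mathrm{TV}}}
\newcommand{\abs}[1]{\left| #1\right|}
\newcommand{\paren}[1]{\left( #1\right)}

\title{A short proof of the Kontorovich--Weiss concentration inequality
for uniformly ergodic hidden Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kontorovich and Weiss proved a concentration inequality for Hamming-Lipschitz
functions of a hidden Markov chain on countable state spaces, assuming that the
underlying chain mixes geometrically, uniformly in its starting point. We prove it,
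with the same constants, from the Markov property and Hoeffding's lemma. The maximal
coupling or linear programming inequality behind earlier proofs is replaced by one
observation: a $1$-Lipschitz function exceeds its infimum over the first coordinate
by an amount in $[0,1]$. We also recover their Dvoretzky--Kiefer--Wolfowitz-type
inequality and uniform Chernoff bound for stationary chains of this kind.
\end{abstract}

\section{Introduction}

\subsection{Background}

Let $X_1,X_2,\ldots$ be a Markov chain on $\N$ with column-stochastic kernel $A$ and
stationary distribution $\pi$. A {\em hidden Markov chain} $Y_1,Y_2,\ldots$ arises by
passing each $X_i$ independently through a fixed noisy channel with outputs in $\N$.
Following Kontorovich and Weiss \cite{KW}, we call either process
{\em $(G,\theta)$-geometrically ergodic}, where $1\le G<\infty$ and $0\le\theta<1$, if
\begin{equation}
\label{eq:ergo}
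\TV{A^k\delta_x-\pi}\le G\theta^k,\qquad x\in\N,\quad k\ge0.
\end{equation}
Here $\delta_x$ is the point mass at $x$ and $\TV{\cdot}=\frac12\nrm{\cdot}_1$. Since
$G$ does not depend on $x$, this condition is also known as uniform ergodicity.
A function $f:\N^n\to\R$ is {\em $1$-Lipschitz} if changing one coordinate changes its
value by at most $1$.

The main inequality of \cite{KW} says that such a function of
$Y_1^n=(Y_1,\ldots,Y_n)$ has Gaussian tails. Its derivation there imports three
results: a concentration theorem for arbitrary processes in terms of their matrix of
$\eta$-mixing coefficients \cite{CCKR,KR}, a comparison between the coefficients of
$Y$ and those of $X$ \cite{KR}, and a bound on the latter by contraction coefficients
\cite{K12}. Most of the work lies in the first, which is proved by a coupling
construction or by a linear programming inequality.

The proof below needs none of the three. It removes the first coordinate of $f$ in two
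ways. Minimizing over that coordinate shows that the mean of $f$ depends little on the
initial distribution. Conditioning on it then gives concentration.

\subsection{Main results}

The three statements are Theorems 1--3 of \cite{KW}. Our contribution is the proof of
the first. The other two are included to make the whole development self-contained.

\paragraph{Concentration.}
The main inequality allows any initial distribution.

\begin{theorem}
\label{thm:main}
Let $Y_1,Y_2,\ldots$ be an $\N$-valued hidden Markov chain whose underlying chain on
$\N$ satisfies \eqref{eq:ergo}. For all $n\ge1$, $\eps>0$ and $1$-Lipschitz
$f:\N^n\to\R$,
\[
\P\paren{f(Y_1^n)-\E f(Y_1^n)>n\eps}
\le\exp\paren{-\frac{n(1-\theta)^2\eps^2}{2G^2}}.
\]
The lower tail obeys the same bound.
\end{theorem}

\paragraph{DKW-type inequality.}
Let $\rho$ be the law of $Y_1$ when $X_1\sim\pi$, and put
\[
\hat\rho=\frac1n\sum_{i=1}^n\delta_{Y_i},
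\qquad
\gamma_n=\frac12\sqrt{\frac{1+2G\theta}{n(1-\theta)}}.
\]

\begin{theorem}
\label{thm:dkw}
If the chain in Theorem~\ref{thm:main} is stationary, then for all $n\ge1$ and $\eps>0$,
\[
\P\paren{\nrm{\rho-\hat\rho}_\infty>2\gamma_n+\eps}
\le\exp\paren{-\frac{n(1-\theta)^2\eps^2}{2G^2}}.
\]
\end{theorem}

\paragraph{Uniform Chernoff bound.}
To control all subsets of $\N$ at once, replace $2\gamma_n$ by
\[
\Lambda_n(\rho)=\gamma_n\sum_{\rho_y\ge1/n}\sqrt{\rho_y}
+\min\Bigl\{\gamma_n\sum_{\rho_y<1/n}\sqrt{\rho_y},\ \sum_{\rho_y<1/n}\rho_y\Bigr\}.
\]

\begin{theorem}
\label{thm:chernoff}
{\rm(a)} For every distribution $\rho$ on $\N$, $\Lambda_n(\rho)\to0$ as $n\to\infty$.

{\rm(b)} If the chain in Theorem~\ref{thm:main} is stationary, then for all $n\ge1$
and $\eps>0$,
\[
\P\paren{\sup_{E\subseteq\N}\abs{\rho(E)-\hat\rho(E)}>\Lambda_n(\rho)+\eps}
\le\exp\paren{-\frac{n(1-\theta)^2\eps^2}{2G^2}}.
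\]
\end{theorem}

\subsection{Related work}

Concentration of Lipschitz functions of Markov chains goes back to Marton
\cite{Marton}, and was extended to mixing sequences by Samson \cite{Samson} and Rio
\cite{Rio}. In the martingale approach \cite{Azuma,Hoeffding,McD}, the difficulty is to
bound the effect of the present state on the expected value of $f$. Our
Lemma~\ref{lem:mean} is such a bound, and its statement is known. Douc, Moulines,
Priouret and Soulier \cite[Lemma 23.2.1]{DMPS} obtain it for Markov chains admitting a
maximal coupling of whole trajectories. Goldstein's construction of such couplings
\cite{Goldstein} also underlies the corresponding bounds of Paulin \cite{Paulin} and
of Kontorovich and Raginsky \cite{KRag}. The alternative is the linear programming
inequality of \cite{KR}. Its simplified proof in \cite{KLP} uses an enlarged class of
functions and a separate identity for a recursively defined functional, and countable
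alphabets require a further approximation.

The closest argument to ours is that of Havet, Lerasle, Moulines and Vernet
\cite[Lemma~1]{HLMV}, who telescope $f$ by setting its coordinates, one at a time,
equal to a fixed symbol. The increments lie in $[-1,1]$, so they obtain the bound of
Lemma~\ref{lem:mean} with an extra factor $2$, on general state spaces. They point to
maximal coupling as a way to remove it \cite[Remark~2]{HLMV}. With that factor, the
argument of Section~\ref{sec:main} misses the constant of Theorem~\ref{thm:main}
whenever $\theta\ge1/2$, unless a device such as blocking is added. We keep the
telescoping but take an infimum in place of the fixed symbol. The increments then lie
in $[0,1]$, and there is no loss to repair.

Coordinatewise infima are familiar from the entropy method for independent variables
\cite{BLM}. The induction in Section~\ref{sec:main} is the classical martingale
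argument in recursive form, and the comparison with a stationary continuation appears
in Dedecker and Gou\"ezel \cite{DG} and in \cite{HLMV}. For sums along a Markov chain,
Kachaiev \cite{Kachaiev} recently gave a short operator proof of Hoeffding
inequalities. Our derivations of Theorems~\ref{thm:dkw} and~\ref{thm:chernoff} condense
those of \cite{KW}.

\section{Methods and proofs}

\subsection{Preliminaries}

\paragraph{Hidden Markov chains.}
Let $B$ be the column-stochastic emission matrix. When $X_1\sim\mu$, the joint law is
\[
\P_\mu(X_1^n=x_1^n,\,Y_1^n=y_1^n)
=\mu(x_1)\prod_{i=1}^{n-1}A(x_{i+1}\mid x_i)\prod_{i=1}^nB(y_i\mid x_i).
\]
Ordinary Markov chains correspond to $B=I$. The product formula gives the Markov
property in the form we need:
\begin{itemize}
\item[(M)] Given $(X_1,Y_1)=(x,y)$, the sequence $Y_2,Y_3,\ldots$ is the hidden Markov
chain started from $A\delta_x$. Unconditionally, it is the one started from $A\mu$.
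\end{itemize}
For $f:\N^n\to\R$ we abbreviate $\E_\mu f(Y_1^n)$ to $\E_\mu f$. A function of $n=0$
variables is a constant. Any two values of a $1$-Lipschitz function on $\N^n$ differ by
at most $n$, so all infima and expectations below are finite.

\paragraph{Two standard facts.}
For distributions $\mu,\nu$ on $\N$, the positive and negative parts of $\mu-\nu$ each
have mass $\TV{\mu-\nu}$. Hence
\begin{equation}
\label{eq:tv}
\Bigl|\sum_x(\mu(x)-\nu(x))u(x)\Bigr|\le\TV{\mu-\nu}
\qquad\text{for all }u:\N\to[0,1].
\end{equation}
Hoeffding's lemma \cite{Hoeffding} states that if $Z$ takes values in an interval of
length $c$, then
\begin{equation}
\label{eq:hoeff}
\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2c^2/8},\qquad\lambda\in\R.
\end{equation}
(The logarithm of the left side and its derivative vanish at $\lambda=0$. Its second
derivative is the variance of $Z$ under a tilted law, and so is at most $c^2/4$.)

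\subsection{Minimizing over the first coordinate}

\begin{lemma}
\label{lem:mean}
For all distributions $\mu,\nu$ on $\N$ and every $1$-Lipschitz $f:\N^n\to\R$,
\[
\abs{\E_\mu f-\E_\nu f}\le\sum_{k=0}^{n-1}\TV{A^k\mu-A^k\nu}.
\]
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Write
\[
f(y_1^n)=h(y_1^n)+g(y_2^n),\qquad\text{where}\quad g(y_2^n)=\inf_{y\in\N}f(y,y_2^n).
\]
Then $0\le h\le1$, and $g$, an infimum of $1$-Lipschitz functions, is $1$-Lipschitz.
By (M),
\[
\E_\mu f-\E_\nu f
=\sum_x(\mu(x)-\nu(x))\,\E_{\delta_x}h+\paren{\E_{A\mu}\,g-\E_{A\nu}\,g}.
\]
Bound the sum by \eqref{eq:tv} and the last term by the induction hypothesis.
\end{proof}

\subsection{Proof of the main inequality}
\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $S=2G\theta/(1-\theta)$. We show by induction on $n$ that, for all $\mu$, all
$\lambda\in\R$ and all $1$-Lipschitz $f:\N^n\to\R$,
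\begin{equation}
\label{eq:mgf}
\E_\mu e^{\lambda(f-\E_\mu f)}\le e^{n\lambda^2(1+S)^2/8}.
\end{equation}
The case $n=0$ is trivial. For $n\ge1$, let $Z=\E_\mu[f\mid X_1,Y_1]$. On the event
$(X_1,Y_1)=(x,y)$ we have $Z=\E_{A\delta_x}f(y,\cdot)$ by (M). Lemma~\ref{lem:mean} and
\eqref{eq:ergo} give
\[
\abs{\E_{A\delta_x}f(y,\cdot)-\E_\pi f(y,\cdot)}
\le\sum_{k\ge1}\TV{A^k\delta_x-\pi}\le S/2.
\]
As $y$ varies, $\E_\pi f(y,\cdot)$ changes by at most $1$. So $Z$ takes values in an
interval of length $1+S$. Applying the induction hypothesis to $f(y,\cdot)$ and
$A\delta_x$, and then \eqref{eq:hoeff} to $Z$, we get
\[
\E_\mu e^{\lambda(f-\E_\mu f)}
=\E_\mu\Bigl[e^{\lambda(Z-\E_\mu Z)}\,
\E_\mu\bigl[e^{\lambda(f-Z)}\mid X_1,Y_1\bigr]\Bigr]
\le e^{\lambda^2(1+S)^2/8}\,e^{(n-1)\lambda^2(1+S)^2/8},
\]
which is \eqref{eq:mgf}. Markov's inequality with $\lambda=4\eps/(1+S)^2$ now yields
\[
\P_\mu(f-\E_\mu f>n\eps)\le\exp\paren{-\frac{2n\eps^2}{(1+S)^2}},
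\]
and $1+S\le2G+S=2G/(1-\theta)$. For the lower tail, replace $f$ by $-f$.
\end{proof}

\noindent{\em Remark.}
Paulin \cite{Paulin} showed that grouping the variables into blocks makes such bounds
depend linearly, rather than quadratically, on the mixing time. His idea fits into the
same induction. Fix an integer $b\ge1$. If $n>b$, take $Z=\E_\mu[f\mid X_1^b,Y_1^b]$.
The remaining observations form the chain started from $A\delta_{X_b}$, so the argument
above puts $Z$ in an interval of length $b+S$. If $n\le b$, apply \eqref{eq:hoeff} to
$f$ itself and use $n^2\le nb$. This proves \eqref{eq:mgf} with $(b+S)^2/b$ in place of
$(1+S)^2$. For $b=\lfloor S\rfloor+1$,
\[
\frac{(b+S)^2}{b}=4S+\frac{(b-S)^2}{b}\le4S+1\le\frac{8G}{1-\theta}.
\]
Thus the probability in Theorem~\ref{thm:main} is also at most
$\exp(-n(1-\theta)\eps^2/(4G))$.

\subsection{Proof of the DKW-type inequality}

Changing one observation adds to $n\hat\rho$ a vector of the form
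$\delta_y-\delta_{y'}$. By the triangle inequality, $n\nrm{\rho-\hat\rho}_\infty$ and
$n\TV{\rho-\hat\rho}$ are therefore $1$-Lipschitz functions of $Y_1^n$. In view of
Theorem~\ref{thm:main}, only their means need to be estimated.

\begin{proof}[Proof of Theorem~\ref{thm:dkw}]
For $i<j$, use \eqref{eq:tv} with $u=B(y\mid\cdot)$, and then \eqref{eq:ergo}, to get
\[
\P_\pi(Y_j=y\mid X_i,Y_i)\le\rho_y+G\theta^{j-i}.
\]
So the indicators of $\{Y_i=y\}$ and $\{Y_j=y\}$ have covariance at most
$\rho_yG\theta^{j-i}$. Each has mean $\rho_y$ and variance at most $\rho_y$, whence
\begin{equation}
\label{eq:var}
\E_\pi(\rho_y-\hat\rho_y)^2=\var_\pi[\hat\rho_y]
\le\frac{\rho_y}{n}\Bigl(1+2\sum_{k\ge1}G\theta^k\Bigr)\le4\gamma_n^2\rho_y.
\end{equation}
Summing over $y$ gives
$\E_\pi\nrm{\rho-\hat\rho}_\infty\le\bigl(\E_\pi\nrm{\rho-\hat\rho}_2^2\bigr)^{1/2}
\le2\gamma_n$.
\end{proof}

\subsection{Proof of the uniform Chernoff bound}

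\begin{proof}[Proof of Theorem~\ref{thm:chernoff}]
(a) Since $\gamma_n=\gamma_1/\sqrt n$,
\[
\Lambda_n(\rho)\le\max\{1,\gamma_1\}\sum_y\min\bigl\{\rho_y,\sqrt{\rho_y/n}\bigr\}.
\]
The sum tends to $0$ by dominated convergence, an argument credited to Barron in
\cite{KW}.

(b) The supremum in the statement equals $\TV{\rho-\hat\rho}$. The mean of
$\abs{\rho_y-\hat\rho_y}$ is at most $2\gamma_n\sqrt{\rho_y}$ by \eqref{eq:var}, and
also at most $\E_\pi(\rho_y+\hat\rho_y)=2\rho_y$. Hence
\[
\E_\pi\TV{\rho-\hat\rho}
\le\sum_y\min\{\gamma_n\sqrt{\rho_y},\,\rho_y\}\le\Lambda_n(\rho),
\]
and Theorem~\ref{thm:main} completes the proof.
\end{proof}

\subsection{The stationarity assumption}

Suppose now that $X_1$ has an arbitrary law $\mu$. By \eqref{eq:tv} with
$u(x)=\P_{\delta_x}(F)$, every event $F$ satisfies
$\P_\mu(F)\le\P_\pi(F)+\TV{\mu-\pi}$. Theorems~\ref{thm:dkw} and~\ref{thm:chernoff}(b)
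therefore hold with $\TV{\mu-\pi}$ added to their right-hand sides, as in \cite{KW}.

Alternatively, convexity and \eqref{eq:ergo} give $\TV{A^k\mu-\pi}\le G\theta^k$. By
Lemma~\ref{lem:mean}, $\abs{\E_\mu f-\E_\pi f}\le G/(1-\theta)$ for every $1$-Lipschitz
$f$. Since Theorem~\ref{thm:main} applies under $\P_\mu$, both bounds also hold with
their right-hand sides unchanged, once $G/(n(1-\theta))$ is added to the thresholds
$2\gamma_n+\eps$ and $\Lambda_n(\rho)+\eps$.

\begin{thebibliography}{99}

\bibitem{Azuma}
K.~Azuma. Weighted sums of certain dependent random variables.
{\em T\^ohoku Math. J.}, 19:357--367, 1967.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi and P.~Massart.
{\em Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{CCKR}
J.-R.~Chazottes, P.~Collet, C.~K\"ulske and F.~Redig.
Concentration inequalities for random fields via coupling.
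{\em Probab. Theory Related Fields}, 137:201--225, 2007.

\bibitem{DG}
J.~Dedecker and S.~Gou\"ezel.
Subgaussian concentration inequalities for geometrically ergodic Markov chains.
{\em Electron. Commun. Probab.}, 20, no.~64, 2015.

\bibitem{DMPS}
R.~Douc, E.~Moulines, P.~Priouret and P.~Soulier. {\em Markov Chains}. Springer, 2018.

\bibitem{Goldstein}
S.~Goldstein. Maximal coupling.
{\em Z. Wahrsch. Verw. Gebiete}, 46:193--204, 1979.

\bibitem{HLMV}
A.~Havet, M.~Lerasle, E.~Moulines and E.~Vernet.
A quantitative McDiarmid's inequality for geometrically ergodic Markov chains.
{\em Electron. Commun. Probab.}, 25, 2020. Numbering as in arXiv:1907.02809.

\bibitem{Hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
{\em J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{Kachaiev}
O.~Kachaiev. A short operator proof of Hoeffding inequalities for Markov chains.
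arXiv:2609.23098, 2026.

\bibitem{KLP}
L.~Kontorovich.
A linear programming inequality with applications to concentration of measure.
arXiv:math/0610712, 2006.

\bibitem{K12}
A.~Kontorovich. Obtaining measure concentration from Markov contraction.
{\em Markov Process. Related Fields}, 18:613--638, 2012.

\bibitem{KRag}
A.~Kontorovich and M.~Raginsky.
Concentration of measure without independence: a unified approach via the martingale
method. arXiv:1602.00721, 2016.

\bibitem{KR}
L.~Kontorovich and K.~Ramanan.
Concentration inequalities for dependent random variables via the martingale method.
{\em Ann. Probab.}, 36:2126--2158, 2008.

\bibitem{KW}
A.~Kontorovich and R.~Weiss.
Uniform Chernoff and Dvoretzky-Kiefer-Wolfowitz-type inequalities for Markov chains
and related processes.
{\em J. Appl. Probab.}, 51:1100--1113, 2014. arXiv:1207.4678.

\bibitem{Marton}
K.~Marton. Bounding $\bar d$-distance by informational divergence: a method to prove
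measure concentration. {\em Ann. Probab.}, 24:857--866, 1996.

\bibitem{McD}
C.~McDiarmid. On the method of bounded differences.
In {\em Surveys in Combinatorics, 1989}, pages 148--188.
Cambridge University Press, 1989.

\bibitem{Paulin}
D.~Paulin. Concentration inequalities for Markov chains by Marton couplings and
spectral methods. {\em Electron. J. Probab.}, 20, no.~79, 2015.

\bibitem{Rio}
E.~Rio. In\'egalit\'es de Hoeffding pour les fonctions lipschitziennes de suites
d\'ependantes. {\em C. R. Acad. Sci. Paris S\'er. I Math.}, 330:905--908, 2000.

\bibitem{Samson}
P.-M.~Samson. Concentration of measure inequalities for Markov chains and $\Phi$-mixing
processes. {\em Ann. Probab.}, 28:416--461, 2000.

\end{thebibliography}
\end{document}
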